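\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Private Fine-tuning under Exact Langevin Diffusion:\\ Feature Distortion, Convergence Rates and Budget Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how differentially private full fine-tuning (DP-FFT) and linear probing (DP-LP) act on a pre-trained 2-layer ReLU network when the noise is kept in the dynamics. Ke, Hou, Oh and Fanti studied this problem in a zeroth-order approximation, where a random head distorts at least one feature by an unspecified amount. We remove the approximation and allow per-example clipping. Distortion occurs at every noise level. Given enough samples, it affects a constant fraction of the features by an explicit amount whose order cannot be improved. An explicit amount of DP-LP prevents it. We also bound the time-averaged loss of the unclipped diffusion from both sides. At width $h$, noise multiplier $\sigma$ and large time $T$, it has order $\sigma/\sqrt{hT}$ for DP-LP and, if $h$ is at least logarithmic, $1/(T\sqrt h)$ for DP-FFT, up to logarithmic factors. The loss floor of order $\sigma^2$ predicted by the approximation is therefore not a property of the diffusion. Finally, the share of a R\'enyi budget $r$ that DP-LP needs in order to align the head scales as $r^{-1/2}$. None of our bounds depends on the input dimension.
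\end{abstract}

\section{Introduction}

A common way to learn from sensitive data is to take a publicly pre-trained backbone, attach a random linear head, and train with DP-SGD \citep{abadi}. One can update the head alone (DP-LP), update all weights (DP-FFT), or do the first and then the second (DP-LP-FFT). The combination often works best \citep{tang}.

\citet{ke} explain this by \emph{feature distortion}: a head weight with the wrong sign pushes its feature away from the data, and linear probing corrects the signs before the features can move. Their ReLU theorems replace the Langevin diffusion by a zeroth-order approximation, in which the weights follow the noiseless gradient flow and the noise enters only through a correction to the loss. This leaves three questions. (1) Do distortion and its mitigation occur in the diffusion itself, and how large is the distortion? (2) What are the true convergence rates? Ke et al.\ list lower bounds without the approximation as an open problem. (3) How much of the privacy budget does linear probing need?

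We answer these questions by subtracting the accumulated noise from the weights. What remains is an absolutely continuous path, and its velocity obeys geometric constraints for every realization of the noise.

\textbf{Main contributions.}
\begin{enumerate}[leftmargin=7mm,itemsep=0pt]
\item \textbf{Feature distortion, exactly and quantitatively.} Theorem~\ref{thm:distort} strengthens Theorem~3.3 of \citet{ke}. Its qualitative part holds for the clipped diffusion at every noise level. Its quantitative part replaces one feature by a constant fraction of the features, and the sign of a derivative by an explicit loss of alignment within an explicit time.
\item \textbf{Mitigation with an explicit probing time.} Theorem~\ref{thm:mitigate} gives a DP-LP time after which no gradient update harms any feature during the rest of the run. The measure of alignment in Theorem~3.4 of \citet{ke} has to be adjusted for this, even without noise (Remark~\ref{rem:cap}).
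\item \textbf{Nearly matching convergence bounds.} Theorems~\ref{thm:lp} and~\ref{thm:fft} give upper and lower bounds for DP-LP and DP-FFT without approximation. They remain valid when the accumulated noise is far larger than the pre-trained weights. With clipping, DP-FFT reaches an average training error rate $\widetilde O(1/(n\sqrt r))$ on $n$ examples with budget $r$.
\item \textbf{A two-sided budget rule.} Theorem~\ref{thm:budget} gives a sufficient and a necessary share of the budget for DP-LP. For balanced, well-conditioned problems they agree up to a constant or logarithmic factor.
\end{enumerate}

\subsection{Related Work}

The closest work is \citet{ke}. The model, the two assumptions of Section~\ref{sec:align} and the wrong-sign mechanism are theirs, as is the observation that clipping preserves signs. Without privacy, \citet{kumar} introduced feature distortion in linear networks, \citet{tomihari} studied it through the neural tangent kernel, and \citet{boursier} proved that two-timescale training preserves pre-trained ReLU features in a teacher--student model. The cone geometry that we use goes back to \citet{phuong} and \citet{min}.

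Several recent analyses keep the noise. \citet{tsipory} prove that Langevin dynamics with weight decay converges to a positive loss floor for deep networks with smooth activations and squared loss, at low temperature and width polynomial in $n$. \citet{wanga,wangb} analyze private training of Kolmogorov--Arnold networks. The latter paper allows clipping and minibatches, trains the first layer, and bounds the time-averaged loss. It needs an upper bound on the width to keep the noisy iterates near their initialization, and has a noise term proportional to width times dimension. \citet{xu} study fairness and robustness of DP-SGD in 2-layer convolutional networks. These works treat other models. In ours, both ReLU layers are trained, there is no projection or weight decay, and the convergence bounds place no upper limit on the noise or the width. Dimension-free private guarantees are known for generalized linear models \citep{song} and, by algorithms based on random projections, for large-margin networks \citep{bassily}.

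Subtracting the noise from the iterate is a standard device; compare \citet{mania} and \citet{wangb}. Our upper bounds adapt the perceptron-type arguments of \citet{brutzkus} and \citet{ji}. The new step there is to linearize around a moving Brownian path, with a separating direction that is renewed on geometrically growing time windows.

\section{Exact continuous modeling of private fine-tuning}\label{sec:model}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\phi(s)=s_+=\max\{s,0\}$, with $\phi'(s)=\one[s>0]$. The data are $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $i\in[n]$, and $z_i=y_ix_i$. After a change of units for the weights and for time, $\max_i\|x_i\|=1$. For $\theta=(v,W)$ with $W=[w_1,\dots,w_h]$, the pre-activations, margins and training loss are
\[
p_{ij}=w_j^\top x_i,\qquad m_i(\theta)=y_i\sum_{j=1}^h v_j\phi(p_{ij}),\qquad \cL(\theta)=\sum_{i=1}^ne^{-m_i(\theta)}.
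\]
The pre-trained backbone $W(0)$ is fixed, and $\omega=\max_j\|w_j(0)\|$. The head $v(0)\sim\mathcal N(0,\beta I_h)$, with $\beta>0$, is independent of the training noise. For a failure probability $\delta\in(0,1)$ we put $\iota=\log(6nh/\delta)$.

\begin{definition}[Clipped Langevin diffusion \citep{ganesh,ke}]
For a noise multiplier $\sigma$ and a clipping threshold $C\in(0,\infty]$, DP-FFT is the process
\begin{equation}\label{eq:sde}
d\theta_t=\sum_{i=1}^n\lambda_i\nabla m_i(\theta_t)\,dt+\sqrt2\,\sigma\,dQ_t,\qquad
\lambda_i=\min\Big\{e^{-m_i(\theta_t)},\frac{C}{\|\nabla m_i(\theta_t)\|}\Big\},
\end{equation}
where $Q$ is a standard Brownian motion. In DP-LP, $W$ is frozen, and the gradient, the clipping and the noise involve only $v$. DP-LP-FFT runs DP-LP on $[0,T_1]$ and DP-FFT on $[T_1,T]$.
\end{definition}

An equation with bounded measurable drift and constant nondegenerate diffusion has a unique strong solution \citep{veretennikov}. This covers $\sigma>0$ and $C<\infty$. The case $C=\infty$ follows by localization: the inner product of the trained weights with the drift is at most $2n/e$, which excludes explosion. Section~\ref{sec:align} also applies to any absolutely continuous solution with $\sigma=0$.

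\subsection{The noise-only path}

Let $\theta_t^\circ$ be $\theta_0$ plus the noise injected up to time $t$, and let $\Delta_t=\theta_t-\theta^\circ_t$. A superscript $\circ$ means evaluation at $\theta^\circ$. The trained coordinates of $\Delta$ satisfy, for almost every $t$,
\begin{equation}\label{eq:drift}
\dot\Delta_{w_j}=v_j\sum_i\lambda_i\one[p_{ij}>0]\,z_i,\qquad
\dot\Delta_{v_j}=\sum_i\lambda_iy_i\phi(p_{ij}).
\end{equation}
The right-hand sides are evaluated at the noisy weights $\theta_t$, so \eqref{eq:drift} is exact. We call $\hat w_j(t)=w_j(0)+\Delta_{w_j}(t)$ the \emph{denoised feature}. It is the pre-trained feature plus all gradient updates that it has actually received. Progress is measured by the \emph{clocks}
\[
\tau_c(t)=\int_0^t\sum_{i:y_i=c}\lambda_i\,ds\quad(c=\pm1),\qquad \tau=\tau_{+1}+\tau_{-1}.
\]
When $C=\infty$, $\tau(T)=\int_0^T\cL(\theta_t)\,dt$.

\section{Representation Alignment}\label{sec:align}

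In this section we measure the damage done by a random head and show how DP-LP prevents it. We work under the two assumptions of \citet{ke}.

\begin{assumption}[Data correlation \citep{min}]\label{asp:data}
There is $\mu\in(0,1]$ with $z_i^\top z_k\ge\mu$ for all $i,k\in[n]$. Each label $c$ occurs $n_c\ge1$ times.
\end{assumption}

\begin{assumption}[Collapsed features \citep{ke}]\label{asp:feat}
Each $j\in[h]$ has a class $c_j\in\{\pm1\}$ such that $w_j(0)^\top x_i>0$ exactly when $y_i=c_j$. Each set $F_c=\{j:c_j=c\}$ has size $h_c\ge1$.
\end{assumption}

Put $n_{\min}=\min_cn_c$ and $h_{\min}=\min_ch_c$. Fix $\kappa>0$ with $w_j(0)^\top x_i\ge\kappa$ whenever $y_i=c_j$; necessarily $\kappa\le\omega$. The signed head weight $a_j=c_jv_j$ is positive when $v_j$ has the correct sign.

\textbf{Feature quality.} Let $K=\{\sum_id_iz_i:d_i\ge0\}$. The cone $cK$ is generated by the examples of class $c$ and the negatives of the other examples.

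\begin{definition}[Alignment score]
A function $\Phi:\R^d\to\R$ is a \emph{score} for class $c$ if $\Phi(w+D)\ge\Phi(w)$ for all $w\in\R^d$ and $D\in cK$.
\end{definition}

Let $\bar x_c$ be the unit vector along $\sum_{y_i=c}x_i$, and let $\nu_c=\min_ic\,z_i^\top\bar x_c\ge\mu$. By Lemma~\ref{lem:scores}, the following are scores:
\[
\Phi^{i}(w)=c\,z_i^\top w,\qquad
\Phi^{\rm cone}(w)=\max_{u\in cK\setminus\{0\}}\cos(w,u)_+,\qquad
\Phi^{\rm mean}(w)=\min\{\cos(w,\bar x_c)_+,\nu_c\}.
\]
The first is the signed pre-activation on example $i$. The other two are the \emph{angular} scores, set to $0$ at $w=0$. The last is the cosine used by \citet{ke}, capped at $\nu_c$. For an angular score, $\operatorname{gap}(w)=\max\Phi-\Phi(w)$. Scores of feature $j$ always refer to class $c_j$. The scale of the noise in any fixed direction is
\[
\varepsilon_T=2\sigma\sqrt{T\iota}.
\]

\begin{theorem}[A random head distorts a constant fraction of the features]\label{thm:distort}
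Suppose Assumptions~\ref{asp:data} and~\ref{asp:feat} hold. Run DP-FFT with any $\sigma\ge0$ and $C\in(0,\infty]$.

(i) With probability $1-2^{-h}$ some $j$ has $a_j(0)<0$. Almost surely, each such $j$ has an interval $[0,t']$, $t'>0$, on which, for every score $\Phi$,
\[
t\mapsto\Phi(\hat w_j(t))\text{ is non-increasing}\qquad\text{and}\qquad \Phi(w_j(t))\le\Phi(w_j^\circ(t)).
\]
The function of $t$ is strictly decreasing for each $\Phi^i$, and for each angular score with $\operatorname{gap}(w_j(0))>0$.

(ii) Choose $0<\tau_0\le\min\{1/4,\sqrt\beta/(8\omega)\}$. Put $S=h(3\beta+\omega^2)$ and
\[
L_0=\min\Big\{\frac\kappa2,\frac{\sqrt\beta\,\tau_0}4\Big\},\qquad
T_0=\frac{2\tau_0}{n}\max\Big\{e^{8\tau_0S+\omega\sqrt{2\beta h\iota}},\frac{\sqrt{6S}}{C}\Big\}.
\]
Suppose $\varepsilon:=\varepsilon_{T_0}\le L_0/6$. With probability at least $1-\delta-3e^{-h_{\min}/150}$, there are a time $t_*\le T_0$ and a class $c$ such that at least $h_c/4$ features $j\in F_c$ satisfy
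\begin{align}
\Phi^i(w_j(t_*))&\le\Phi^i(w_j(0))-\mu L_0+\varepsilon&&\text{for every }i\in[n],\label{eq:drop1}\\
\Phi(w_j(t_*))&\le\Phi(w_j(0))-\frac{\tfrac12\mu L_0\operatorname{gap}(w_j(0))-16\varepsilon/\sqrt\mu}{\|w_j(0)\|}&&\text{for both angular scores.}\label{eq:drop2}
\end{align}
\end{theorem}

Part (ii) concerns the actual noisy features. If $n$ grows while the other parameters, including $\sigma$, stay fixed, then $T_0=n^{-1+o(1)}$ and $\varepsilon\to0$, but $L_0$ does not change. So the distortion does not disappear with more data. For example, at the balanced scale $\beta=\omega^2=1/h$ we may take $\tau_0=1/8$. Then $8\tau_0S=4$ and $L_0=\min\{\kappa/2,\omega/32\}$, which is comparable to the length of a feature when $\kappa\asymp\omega$.

The order of the drop cannot be improved in general. Take $\sigma=0$, a unit vector $u$, $x_i=y_iu$, $w_j(0)=c_j\omega u$ and $\beta\le\omega^2$. Then \eqref{eq:drop1} gives a drop of $\beta/(32\omega)$. On the other hand, $\|w_j\|^2-v_j^2$ is conserved by \eqref{eq:drift}, as in \citet{du}. Hence a feature with $|v_j(0)|<\omega$ never drops by more than $v_j(0)^2/\omega$, whose mean is $\beta/\omega$.

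We now turn to mitigation.

\begin{theorem}[An explicit amount of DP-LP prevents distortion]\label{thm:mitigate}
Suppose Assumptions~\ref{asp:data} and~\ref{asp:feat} hold. Run DP-LP-FFT with any $\sigma\ge0$ and $C\in(0,\infty]$, and put $B=\sqrt{2\beta\iota}+\varepsilon_T/\sqrt\mu$. Suppose
\begin{equation}\label{eq:T1}
T_1\ge\frac{3B}{\kappa\,n_{\min}}\max\Big\{e^{4h\omega^2B/\kappa},\frac{\omega\sqrt h}{C}\Big\}.
\end{equation}
With probability at least $1-\delta$, the following holds on all of $[T_1,T]$, for every $j\in[h]$ and every score $\Phi$:
\[
a_j(t)>0,\qquad t\mapsto\Phi(\hat w_j(t))\text{ is non-decreasing},\qquad \Phi(w_j(t))\ge\Phi(w_j^\circ(t)).
\]
In particular, $\Phi^i(w_j(t))\ge\Phi^i(w_j(0))-\varepsilon_T$ for all $i$, $j$ and $t\le T$.
\end{theorem}

For any fixed $\sigma$ and $0<T_1\le T$, condition \eqref{eq:T1} holds once $n_{\min}\asymp n$ is large enough. We do not assume $\varepsilon_T<\kappa$. The noise may therefore destroy the activation pattern of Assumption~\ref{asp:feat}, after which examples of the wrong class pull $a_j$ toward zero. The proof shows that the same gradients also deactivate those examples, which bounds their total pull. Both theorems are proved in Appendix~\ref{app:align}.

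\begin{remark}[The cosine with the class mean needs a cap]\label{rem:cap}
Theorem~3.4 of \citet{ke} asserts that $\cos(w_j,\bar x_{c_j})$ itself is non-decreasing after enough probing. This can fail for $\sigma=0$ and $C=\infty$. Take unit vectors $x,x'$ with $0<x^\top x'<1$, positive examples $x,x,x'$, one negative example $-x$, and $w_1(0)=2x+x'$, $w_2(0)=-x$. The cosine of $w_1$ equals $1$ at time $T_1$, whatever $T_1$ is. Just after $T_1$,
\[
\dot w_1=v_1\big(2e^{-v_1w_1^\top x}x+e^{-v_1w_1^\top x'}x'\big).
\]
If the cosine stayed at $1$, then $w_1$ and $\dot w_1$ would be parallel to $2x+x'$. Since $w_1^\top x\ne w_1^\top x'$, this forces $v_1=0$ on an interval, contradicting $\dot v_1>0$.
\end{remark}

\section{Convergence Rates without Approximation}\label{sec:conv}

We next ask how fast the two methods fit the data. From here on $\sigma>0$. We study the loss and the error rate averaged over the run,
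\[
\bar\cL_T=\frac1T\int_0^T\cL(\theta_t)\,dt,\qquad
\overline{\rm err}_T=\frac1{nT}\int_0^T\sum_{i=1}^n\one[m_i(\theta_t)\le0]\,dt .
\]

\paragraph{Privacy guarantees.} For $C<\infty$, replacing one example changes the drift by at most $2C$. By the Girsanov argument of \citet{ganesh}, the R\'enyi divergence of order $\alpha$ between the two trajectory laws is at most $\alpha r$, where
\[
r=C^2T/\sigma^2 .
\]
We call $r$ the privacy budget. As usual, the hyperparameters must be chosen from public information. The loss bounds of \citet{ke} are for $C=\infty$, so we state results for both cases.

\begin{theorem}[DP-LP loss convergence]\label{thm:lp}
Suppose Assumption~\ref{asp:feat} holds, put $\Gamma=h_{\min}\kappa^2$, and run DP-LP for any time $T>0$.

(i) For every $C$, with probability at least $1-\delta$,
\[
\tau(T)\le\frac6\Gamma\Big(\log(e+n\Gamma T)+\omega\sqrt{2h\iota(\beta+2\sigma^2T)}\Big).
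\]
When $C=\infty$, the left-hand side is $T\bar\cL_T$.

(ii) If $C=\infty$, then with probability at least $1/20$,
\[
\bar\cL_T\ge\frac12\min\Big\{1,\frac{\sigma}{\omega\sqrt{hT}}\Big\}.
\]
\end{theorem}

For full fine-tuning, put
\[
k_T=\log(e+\sigma^2T),\qquad \iota_T=\log\frac{nh\,k_T\,(e+\min\{T,\sigma^{-2}\})}{\delta}.
\]
For fixed $\sigma$, the quantity $\iota_T$ grows only like $\log\log T$.

\begin{theorem}[DP-FFT loss convergence]\label{thm:fft}
Run DP-FFT for any time $T>0$.

(i) Suppose Assumptions~\ref{asp:data} and~\ref{asp:feat} hold, and that $w_j(0)^\top x_i\le-\kappa$ whenever $y_i\ne c_j$. There is $A$, bounded by a polynomial in $1/\mu$, $1/\kappa$, $\omega$, $\beta$ and $h/h_{\min}$, such that if $h\ge A\iota_T$, then with probability at least $1-\delta$,
\begin{align*}
\bar\cL_T&\le\frac{A\sqrt{\iota_T}\;k_T}{T\sqrt h}&&\text{if }C=\infty,\\
\overline{\rm err}_T&\le\frac{A\sqrt{\iota_T}}{n}\Big(\frac1{\sqrt r}+\frac1{CT}+\frac{k_T}{T\sqrt h}\Big)&&\text{if }C<\infty.
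\end{align*}

(ii) Let $C=\infty$ and $T>t_\sigma:=\max\{1,(1+\beta+\omega^2)/\sigma^2\}$. There is a universal $c_0>0$ such that for every dataset, backbone and width, with probability at least $c_0$,
\[
\bar\cL_T\ge\frac{c_0\log(T/t_\sigma)}{T\sqrt{h+\log(nk_T)}}.
\]
\end{theorem}

The extra margin condition in (i) holds for some $\kappa>0$ whenever no initial pre-activation is exactly zero. For fixed $\sigma$ and large $T$, the two DP-FFT loss bounds differ by a factor $O(A\sqrt{\iota_T})$, so even the factor $\log T$ is necessary. The lower bounds hold with constant probability, and hence also in expectation. The proofs are in Appendix~\ref{app:conv}.

Theorems~4.2 and~4.3 of \citet{ke} give lower bounds that tend to a positive multiple of $\sigma^2$. For DP-FFT the limit is $\sigma^2(1+\mu^2)/4$ at every width. The exact diffusion goes below these levels. The reason is that noise which lowers a margin meets a restoring force, while noise which raises it meets none, and the approximation does not let the weights respond to either.

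\section{Budget Allocation between DP-LP and DP-FFT}\label{sec:budget}

DP-LP-FFT spends the share $q=T_1/T$ of its budget $r$ on probing. Let $\varsigma=\sigma\sqrt T$ be the scale of the total noise per weight, so that $CT=\varsigma\sqrt r$. Any pair $(r,\varsigma)$ can be realized with any finite $C$ by a suitable choice of $T$ and $\sigma$.

\begin{theorem}[The share of the budget needed by DP-LP]\label{thm:budget}
Suppose Assumptions~\ref{asp:data} and~\ref{asp:feat} hold and $C<\infty$.

(i) Suppose $\varsigma^2\le\beta$ and $C\le\omega\sqrt h\,e^{-4h\omega^2B/\kappa}$, with $B$ as in Theorem~\ref{thm:mitigate}. The conclusion of that theorem holds if
\[
q\ge\frac{11\,\omega}{\kappa\sqrt\mu}\cdot\frac{\sqrt{\beta h\iota}}{n_{\min}\,\varsigma\sqrt r}.
\]

(ii) For any $\varsigma$ and $C$, suppose that for some class $c$,
\[
q\le\frac\kappa\omega\cdot\frac{\sqrt{\beta h_c\log h_c}}{n_c\,\varsigma\sqrt r}.
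\]
Then some $j\in F_c$ has $a_j(T_1)<0$, except with probability at most $\exp(-h_c\Pb[\mathcal N(0,1)>\sqrt{\log h_c}])=\exp(-h_c^{1/2-o(1)})$. Immediately after $T_1$, this feature is distorted in the sense of Theorem~\ref{thm:distort}(i).
\end{theorem}

The two thresholds agree up to a constant when the classes are balanced, $\mu$ and $\kappa/\omega$ are constants, and $\log(n/\delta)=O(\log h)$. \citet{ke} predicted that a smaller budget calls for a larger share of probing. Theorem~\ref{thm:budget} confirms this for the purpose of aligning the head, and identifies the dependence at fixed $\varsigma$ as $r^{-1/2}$. Its proof is in Appendix~\ref{app:budget}.

\begin{remark}[Aligning every sign is cheap in privacy but slow]
An exponential in $h$ is unavoidable in \eqref{eq:T1}. Fix $\kappa,\omega,\beta,\delta$ and $h/h_{\min}$, and let $h\to\infty$ with $\log(n(1+T_1))=o(h)$. By Theorem~\ref{thm:lp}(i), with probability $1-\delta$ the gradient moves each head weight by at most $\omega\tau(T_1)=o(\sqrt{\beta+2\sigma^2T_1})$. The $a_j^\circ(T_1)$ are independent $\mathcal N(0,\beta+2\sigma^2T_1)$ variables. So a fraction $1/2-o(1)$ of the signs is still wrong, whatever $\sigma$ and $C$ are.
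\end{remark}

\section{Conclusion and Discussion}

The distortion mechanism of \citet{ke} survives in the clipped Langevin diffusion, where its size and the cost of preventing it can both be bounded. Their loss floor of order $\sigma^2$ does not survive. Without clipping, DP-LP and DP-FFT have different rates, $T^{-1/2}$ and $T^{-1}$ up to logarithms.

\paragraph{Limitations and open questions.} Our results concern continuous time, two layers and training data. The loss bounds are for time averages, and we do not bound the last iterate. Theorem~\ref{thm:fft}(i) needs a width condition that the approximate bounds did not, and we have not optimized $A$. The separation between the two loss rates is for the unclipped diffusion and is not a comparison at equal privacy. Theorem~\ref{thm:budget} finds the share that aligns the head, which need not be the share that maximizes test accuracy.

\appendix

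\section{Technical results}

For $D=c\sum_id_iz_i$ with all $d_i\ge0$, call $L=\sum_id_i$ the \emph{weight} of this representation. Assumption~\ref{asp:data} gives $\sqrt\mu L\le\|D\|\le L$. So a unit vector $u\in cK$ has weight in $[1,1/\sqrt\mu]$, and
\begin{equation}\label{eq:coherent}
c\,z_i^\top D\ge\mu L,\qquad u^\top D\ge\mu L,\qquad |u^\top N|\le\mu^{-1/2}\max_i|x_i^\top N|\quad(N\in\R^d).
\end{equation}

\begin{lemma}[Scores]\label{lem:scores}
Under Assumption~\ref{asp:data}, $\Phi^i$, $\Phi^{\rm cone}$ and $\Phi^{\rm mean}$ are scores for class $c$. Moreover, let $D\in cK$ have weight $L$, where $0<2L\le\min_{y_i=c}w^\top x_i$. Let $\max_i|x_i^\top N|\le\varepsilon$ and $|w^\top N|\le\varepsilon\|w\|$, where $0\le\varepsilon\le\|w\|/12$. Then both angular scores satisfy
\[
\Phi(w-D+N)\le\Phi(w)-\frac{\tfrac12\mu L\operatorname{gap}(w)-16\varepsilon/\sqrt\mu}{\|w\|}.
\]
\end{lemma}

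\begin{proof}
\textbf{1. Monotonicity.} For $\Phi^i$ use \eqref{eq:coherent}. Let $P(w)=\max\{(u^\top w)_+:u\in cK,\|u\|=1\}$, which is the norm of the projection of $w$ onto $cK$, and let $O(w)=\operatorname{dist}(w,cK)$. Then $\|w\|^2=P^2+O^2$ and $\Phi^{\rm cone}=P/\sqrt{P^2+O^2}$. Adding $D\in cK$ does not decrease $P$, by \eqref{eq:coherent}. It does not increase $O$, because $cK+D\subseteq cK$. So $\Phi^{\rm cone}$ is a score.

Next, $\bar x_c^\top D\ge\nu_cL\ge\nu_c\|D\|$. If $\ell=\Phi^{\rm mean}(w)>0$, then $\bar x_c^\top(w+D)\ge\ell(\|w\|+\|D\|)$, which is positive and at least $\ell\|w+D\|$. So $\Phi^{\rm mean}$ is a score.

\textbf{2. The case $N=0$.} Put $w'=w-D$. Since $2L\le\|w\|$, we have $\|w\|/2\le\|w'\|\le3\|w\|/2$.

For the cone score, $P(w)\ge2L$, so \eqref{eq:coherent} gives $P(w')\le P(w)-\mu L$. Also $O(w')\ge O(w)$. On $[0,P(w)]$, the function $s\mapsto s/\sqrt{s^2+O(w)^2}$ has derivative at least
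\[
\frac{O(w)^2}{\|w\|^3}=\frac{1-\Phi(w)^2}{\|w\|}\ge\frac{\operatorname{gap}(w)}{\|w\|}
\]
when $O(w)>0$. Hence $\Phi(w')\le\Phi(w)-\mu L\operatorname{gap}(w)/\|w\|$. This is trivial when $O(w)=0$.

For the mean score we may assume that the gap is positive, so that $\Phi(w)=\cos(w,\bar x_c)\in(0,\nu_c)$. Then
\[
\bar x_c^\top w'\le\Phi(w)\|w\|-\nu_cL\le\Phi(w)\|w'\|-L\operatorname{gap}(w).
\]
Also $\bar x_c^\top w'>0$, because $x_i^\top w'\ge L$ when $y_i=c$. So $\Phi(w')\le\Phi(w)-\frac23L\operatorname{gap}(w)/\|w\|$.

\textbf{3. The noise.} Before capping, either score at $w'$ is a ratio whose denominator is $\|w'\|$ and whose numerator is a maximum of $(u^\top w')_+$ over some unit vectors $u\in cK$. Adding $N$ raises the numerator by at most $\varepsilon/\sqrt\mu$. It lowers the denominator by at most $|N^\top w'|/\|w'\|\le\varepsilon(\|w\|+L)/\|w'\|\le3\varepsilon$. As the ratio is at most $1$, it increases by at most
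\[
\frac{\varepsilon/\sqrt\mu+3\varepsilon}{\|w'\|-3\varepsilon}\le\frac{16\varepsilon}{\sqrt\mu\,\|w\|}.
\]
Capping does not enlarge this increase.
\end{proof}

Define the seminorms $|\theta|_i^2=\|v\|^2+\|W^\top x_i\|^2$. They satisfy $\|\nabla m_i(\theta)\|\le|\theta|_i\le\|\theta\|$.

\begin{lemma}[Gaussian bounds]\label{lem:gauss}
We have $\Pb[\|v(0)\|^2>2\beta h]\le e^{-h/7}$. In DP-FFT, for fixed $i$, $s\ge0$ and $\ell,x>0$, with probability at least $1-e^{-x}$,
\[
\sup_{t\in[s,s+\ell]}|\theta^\circ_t-\theta^\circ_s|_i^2\le8\sigma^2\ell(h+x).
\]
\end{lemma}

\begin{proof}
The first claim is the Chernoff bound $\Pb[\chi_h^2>2h]\le(2/e)^{h/2}$. For the second, $|\theta^\circ_{s+t}-\theta^\circ_s|_i^2\le2\sigma^2\|\mathsf B_t\|^2$ for a standard Brownian motion $\mathsf B$ in $\R^{2h}$. The submartingale $\exp(\|\mathsf B_t\|^2/(4\ell))$ has mean $2^h$ at $t=\ell$. Apply Doob's inequality at level $e^{h+x}$.
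\end{proof}

Finally, since $0\le\lambda_i\le e^{-m_i}$, every real $M$ satisfies
\begin{equation}\label{eq:level}
\lambda_im_i\le\lambda_iM+e^{-M}.
\end{equation}

\section{Appendix: Representation alignment}\label{app:align}

By \eqref{eq:drift}, on any interval of DP-FFT on which $a_j$ has constant sign, the increment of $\hat w_j$ lies in $\operatorname{sign}(a_j)\,c_jK$ and has weight
\begin{equation}\label{eq:weight}
L_j=\int|a_j|\sum_i\lambda_i\one[p_{ij}>0]\,ds .
\end{equation}
Put $N_j(t)=w_j^\circ(t)-w_j(0)$, so that $w_j=\hat w_j+N_j$. Let $\mathcal E_T$ be the event that, for all $i$, $j$ and $t\le T$,
\begin{gather*}
|v_j^\circ(t)-v_j(0)|\le\varepsilon_T,\qquad |x_i^\top N_j(t)|\le\varepsilon_T,\qquad |w_j(0)^\top N_j(t)|\le\varepsilon_T\|w_j(0)\|,\\
|v_j(0)|\le\sqrt{2\beta\iota},\qquad m_i(\theta_0)\le\omega\sqrt{2\beta h\iota}.
\end{gather*}
Each of the $h(n+2)$ conditions in the first line fails with probability at most $2e^{-\iota}$, by the Brownian maximal inequality. The variable $m_i(\theta_0)$ is a centered Gaussian of variance at most $\beta h\omega^2$. So $\mathcal E_T$ fails with probability at most $(2h(n+2)+2h+n)e^{-\iota}\le\delta$, using $n,h\ge2$.

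\begin{proof}[Proof of Theorem~\ref{thm:distort}]
(i) The $a_j(0)$ are independent centered Gaussians, which gives the probability. Suppose $a_j(0)<0$. By continuity there is $t'>0$ such that on $[0,t']$ we have $a_j<0$, $p_{ij}>0$ for all $i$ with $y_i=c_j$, and $L_j\le\kappa/4$. For $s<t\le t'$, the vector $\hat w_j(s)-\hat w_j(t)$ lies in $c_jK$ and has weight in $(0,\kappa/4]$. Taking $s=0$ shows that $w_j^\circ(t)-w_j(t)\in c_jK$. Both displayed claims follow from the definition of a score. Strictness follows from \eqref{eq:coherent}, and from Lemma~\ref{lem:scores} with $w=\hat w_j(s)$ and $\varepsilon=0$.

(ii) Put $b=\sqrt\beta/2$ and $J=\{j:a_j(0)\le-b\}$. Each $j$ lies in $J$ independently, with probability greater than $0.308$. By Hoeffding's inequality, $|J\cap F_c|\ge h_c/4$ except with probability $e^{-h_c/150}$. We work on the event that this holds for both classes, that $\|v(0)\|^2\le2\beta h$, and that $\mathcal E_{T_0}$ holds. It has the required probability. The hypotheses give
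\[
\varepsilon\le\frac{\kappa}{12},\qquad\varepsilon\le\frac{b\tau_0}{12}\le\frac b{48},\qquad\omega\tau_0\le\frac b4 .
\]

\textbf{1. One clock reaches $\tau_0$.} Consider times $t\le T_0$ at which both class clocks are at most $\tau_0$. Let $R_j=\max\{|v_j(0)|,\omega,b\}$, so that $\sum_jR_j^2\le S$. Let $e_j(t)$ be the largest of $|v_j(t)-v_j(0)|$ and the numbers $|p_{ij}(t)-p_{ij}(0)|$, $i\in[n]$. By \eqref{eq:drift}, $e_j(t)\le\varepsilon+\int_0^t(R_j+e_j)\,d\tau$. Gr\"onwall's inequality gives
\[
(R_j+e_j)^2\le(R_j+\varepsilon)^2e^{4\tau_0}\le R_j^2e^{25\tau_0/6}\le R_j^2(1+8\tau_0).
\]
The last step uses convexity, $\tau_0\le1/4$ and $e^{25/24}<3$. The $j$-th term of a margin changes by at most $(R_j+e_j)^2-R_j^2$. Therefore
\[
m_i(\theta_t)\le\omega\sqrt{2\beta h\iota}+8\tau_0S,\qquad\|\nabla m_i(\theta_t)\|^2\le6S,
\]
and so $\lambda_i\ge2\tau_0/(nT_0)$ for all $i$. If both clocks were below $\tau_0$ at time $T_0$, this would give $\tau(T_0)\ge2\tau_0$, a contradiction. Let $t_*\le T_0$ be the first time at which some $\tau_c$ equals $\tau_0$, and fix $j\in J\cap F_c$.

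\textbf{2. The head weight stays wrong until $t_*$.} As long as $a_j<0$, we have $p_{ij}\le\omega+\varepsilon$ for $y_i=c$, by \eqref{eq:coherent}. Examples of the other class can only lower $a_j$. Hence, for $t\le t_*$ up to the first zero of $a_j$,
\[
a_j(t)\le-b+\varepsilon+(\omega+\varepsilon)\tau_0\le-b+\frac b{48}+\frac{13b}{48}<-\frac b2 .
\]
By continuity $a_j$ has no zero in $[0,t_*]$, and the bound holds on the whole interval.

\textbf{3. The feature moves.} Let $L_j$ be the weight \eqref{eq:weight} over $[0,t_*]$. If $L_j<\kappa/2$, then $p_{ij}\ge\kappa-\varepsilon-L_j>0$ on $[0,t_*]$ for all $i$ of class $c$, and Step~2 gives $L_j\ge b\tau_0/2$. In either case $L_j\ge L_0$. So
\[
w_j(t_*)=w_j(0)-D+N_j(t_*)-D',
\]
where $D,D'\in cK$ and $D$ has weight $L_0$. Omitting $-D'$ does not decrease any score. Now \eqref{eq:drop1} follows from \eqref{eq:coherent}, and \eqref{eq:drop2} from Lemma~\ref{lem:scores}.
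\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mitigate}]
Work on $\mathcal E_T$, and write $\varepsilon=\varepsilon_T$ and $U_j=a_j-a_j^\circ$. Then $|a_j^\circ|\le B$ on $[0,T]$.

\textbf{1. Probing lifts every head weight.} During DP-LP, $\kappa\tau_c\le U_j\le\omega\tau_c$ for $j\in F_c$. While $\tau_c\le3B/\kappa$, we thus have $a_j\le4B\omega/\kappa$ on $F_c$. Every example of class $c$ then has $m_i\le4h\omega^2B/\kappa$ and $\|\nabla_vm_i\|\le\omega\sqrt h$. By \eqref{eq:T1}, $\dot\tau_c\ge3B/(\kappa T_1)$ during this time. Hence $\tau_c(T_1)\ge3B/\kappa$ for both classes. So $U_j(T_1)\ge3B$ and $a_j(T_1)\ge2B$ for all $j$.

\textbf{2. The other class cannot undo this.} Suppose that $a_j$ first returns to $B$ at a time $t\in(T_1,T]$. Let $L_j(s)$ be the weight \eqref{eq:weight} over $[T_1,s]$. If $y_i\ne c_j$, then $p_{ij}(0)\le0$, and \eqref{eq:coherent} gives $p_{ij}(s)\le\varepsilon-\mu L_j(s)$ on $[T_1,t]$. On this interval we also have $\sum_i\lambda_i\one[p_{ij}>0]\le\dot L_j/B$. Therefore
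\[
\int_{T_1}^t\sum_{y_i\ne c_j}\lambda_i\phi(p_{ij})\,ds\le\frac1B\int_{T_1}^t(\varepsilon-\mu L_j)_+\dot L_j\,ds\le\frac{\varepsilon^2}{2\mu B}\le\frac B2 .
\]
Examples of class $c_j$ can only raise $U_j$. So $a_j(t)\ge-B+3B-B/2>B$, a contradiction.

Thus $a_j>B$ on $[T_1,T]$, and every increment of $\hat w_j$ lies in $c_jK$. In particular $w_j(t)-w_j^\circ(t)\in c_jK$. The claims follow from the definition of a score and from $\mathcal E_T$.
\end{proof}

\section{Appendix: Convergence of DP-LP and DP-FFT}\label{app:conv}

\subsection{DP-LP convergence}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Put $g_i=y_i\phi(W(0)^\top x_i)$. Then $m_i=g_i^\top v$, $0<\|g_i\|\le\omega\sqrt h$, and $\dot\Delta=\sum_i\lambda_ig_i$. The process $m_i(\theta_t^\circ)$ has the law of $\|g_i\|\mathsf B_{\beta+2\sigma^2t}$ for a standard Brownian motion $\mathsf B$.

(i) With probability at least $1-ne^{-\iota}\ge1-\delta$, we have $-m_i(\theta^\circ_t)\le G:=\omega\sqrt{2h\iota(\beta+2\sigma^2T)}$ for all $i$ and $t\le T$. By \eqref{eq:level} with $M=\log(e+n\Gamma T)$,
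\[
\tfrac12\|\Delta_T\|^2=\int_0^T\sum_i\lambda_i\big(m_i(\theta_t)-m_i(\theta_t^\circ)\big)dt\le(M+G)\tau(T)+\frac1\Gamma .
\]
Each coordinate in $F_c$ has moved by at least $\kappa\tau_c(T)$, so $\|\Delta_T\|^2\ge\Gamma\tau(T)^2/2$. Hence $x=\Gamma\tau(T)$ satisfies $x^2/4\le(M+G)x+1$. This gives $x\le4(M+G)+2\le6(M+G)$.

(ii) Put $s=\sigma\sqrt T\|g_1\|$. With probability at least $0.158$, $m_1(\theta^\circ_{T/2})\le-s$. Independently, by the reflection principle, $m_1(\theta^\circ_t)-m_1(\theta^\circ_{T/2})$ stays below $s/2$ on $[T/2,T]$ with probability $\Pb[|\mathcal N(0,1)|\le1/2]>0.38$. So with probability greater than $1/20$,
\[
m_1(\theta_t)\le\|g_1\|\big(-\tfrac12\sigma\sqrt T+\omega\sqrt h\,\tau(T)\big)\quad\text{on }[T/2,T].
\]
Then either $\tau(T)\ge\sigma\sqrt T/(2\omega\sqrt h)$, or $\cL\ge1$ on $[T/2,T]$. Both cases give the claim.
\end{proof}

\subsection{DP-FFT upper bound}

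The first lemma replaces the identity $\Delta^\top\nabla m_i=m_i(\theta)-m_i(\theta^\circ)$ that we used for DP-LP. For $\Lambda\ge1$, define
\[
\psi(v,p)=(|vp|-\Lambda p^2)_+,\qquad H_i(\theta)=\sum_j\psi(v_j,p_{ij})-m_i(\theta).
\]

\begin{lemma}[Linearization around the noise-only path]\label{lem:lin}
If $\theta=\theta^\circ+\Delta$, then
\[
\Delta^\top\nabla m_i(\theta)\le m_i(\theta)+H_i(\theta^\circ)+2\Lambda\|\Delta\|^2 .
\]
Also, $|H_i(\theta)-H_i(\theta')|\le2\max\{|\theta|_i,|\theta'|_i\}\,|\theta-\theta'|_i$ for all $\theta,\theta'$.
\end{lemma}

\begin{proof}
Consider one neuron and write $v=v^\circ+v'$ and $p=p^\circ+p'$. Its contribution to $\Delta^\top\nabla m_i(\theta)$ is
\begin{align*}
y_i\one[p>0](v'p+vp')&=y_i\one[p>0](vp-v^\circ p^\circ+v'p')\\
&\le y_iv\phi(p)-y_iv^\circ\phi(p^\circ)+|v^\circ p^\circ|\,\big|\one[p>0]-\one[p^\circ>0]\big|+|v'p'|.
\end{align*}
If the indicators differ, then $|p^\circ|\le|p'|$, so $|v^\circ p^\circ|\le\psi(v^\circ,p^\circ)+\Lambda p'^2$. Summing over neurons proves the first claim. Each summand of $H_i$ is locally Lipschitz in $(v,p)$, and almost everywhere its partial derivatives in $v$ and $p$ are bounded by $2|p|$ and $2|v|$ respectively. This proves the second.
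\end{proof}

\textbf{Windows.} In this subsection, $A$ denotes a quantity bounded by a polynomial in $1/\mu,1/\kappa,\omega,\beta,h/h_{\min}$. It may change from line to line, while $A_1,A_2,A_3\ge1$ are fixed quantities of this kind. Put
\[
\chi=\sqrt{\iota_T/h},\qquad\Lambda=\chi^{-1/2},\qquad\eta=\frac{\mu h_{\min}}{200h}.
\]
The hypothesis $h\ge A\iota_T$ lets us make $\chi$ smaller than any prescribed $1/A$. Let $t_0=0$ and $t_k=(\eta\kappa/\sigma)^2(1+\eta^2)^{k-1}$ for $k\ge1$. The windows are the intervals $I_k=[t_k,t_{k+1}]$ with $t_k<T$. There are at most $Ak_T$ of them. Their scales are $\varrho_0=\eta\kappa$ and $\varrho_k=\sigma\sqrt{t_k}$ for $k\ge1$. These are non-decreasing, and
\begin{equation}\label{eq:windows}
\sigma^2|I_k|\le\varrho_k^2,\qquad\sigma^2t_{k+1}\le2\varrho_k^2,\qquad1+\omega+\sqrt\beta\le A\varrho_k,\qquad\sum_{l\le k}\varrho_l\le A\varrho_k .
\end{equation}
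For $k\ge1$ we have, more precisely, $\sigma^2|I_k|=\eta^2\varrho_k^2$.

\begin{lemma}[Regularity of the noise-only path]\label{lem:path}
Under the hypotheses of Theorem~\ref{thm:fft}(i), with probability at least $1-\delta$ there are unit vectors $\xi_k$ such that for every window $I_k$, every $t\in I_k$ and every $i$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\theta^\circ_t|_i\le A_1\varrho_k\sqrt h$;
\item $H_i(\theta_t^\circ)\le A_1\chi h\varrho_k^2$;
\item $\xi_k^\top\nabla m_i(\theta)\ge\mu\eta\varrho_k\sqrt h$ whenever $\|\theta-\theta_t^\circ\|\le\eta\varrho_k\sqrt h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split each window into $h$ equal cells. We use at most $Anhk_T$ events. Each fails with probability at most $e^{-x}$ or at most $e^{-\eta h}$, where $x=\iota_T+\log A$. Since $h\ge A\iota_T$ ensures $x\le\eta h$, the total failure probability is at most $\delta$.

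By Lemma~\ref{lem:gauss}, we may assume that $\|v(0)\|^2\le2\beta h$ and that, on every interval $[s,s+\ell]$ which is a cell, a window or some $[0,t_{k+1}]$,
\begin{equation}\label{eq:osc}
|\theta_t^\circ-\theta_s^\circ|_i\le4\sigma\sqrt{\ell h}\qquad\text{for all }i.
\end{equation}
With \eqref{eq:windows}, this proves (a).

\textbf{Proof of (b).} Fix $i$ and the left endpoint $s$ of a cell of $I_k$. The pairs $(v,p)=(v_j^\circ(s),p_{ij}^\circ(s))$ are independent over $j$. In each pair, $v$ and $p$ are independent Gaussians with sub-Gaussian norms at most $A\varrho_k$. Moreover $\E v=0$ and $|\E p|\ge\kappa$.

We claim that $\Pb[|p|\le\ell]\le A\ell/\varrho_k$ for all $\ell>0$. For $k\ge1$, this holds because $\|x_i\|^2\ge\mu$, so that $p$ has variance at least $2\mu\varrho_k^2$. For $k=0$, it is trivial if $\ell\ge\kappa/2$. Otherwise we use that a Gaussian density of any variance is at most $1/\kappa$ at distance at least $\kappa/2$ from its mean. (If $s=0$, the probability is zero.)

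Since $\psi(v,p)\le\frac{v^2}{4\Lambda}\one[|p|\le|v|/\Lambda]$, we get
\[
\E\psi(v,p)\le\frac{A\,\E|v|^3}{\Lambda^2\varrho_k}\le A\chi\varrho_k^2 .
\]
Also $\E[v\phi(p)]=0$. Each summand of $H_i$ is at most $2|vp|$ in absolute value, and so has sub-exponential norm at most $A\varrho_k^2$. Bernstein's inequality \citep[Theorem~2.8.1]{vershynin} says that a sum of $h$ independent variables of sub-exponential norm at most $R$ exceeds its mean by at most $O(R(\sqrt{hx}+x))$, except with probability $e^{-x}$. Hence $H_i(\theta_s^\circ)\le A\chi h\varrho_k^2$.

Within the cell, \eqref{eq:osc} gives $|\theta_t^\circ-\theta_s^\circ|_i\le4\varrho_k$. By (a) and Lemma~\ref{lem:lin}, $H_i$ changes by at most $A\varrho_k^2\sqrt h\le A\chi h\varrho_k^2$.

\textbf{Proof of (c) for $k=0$.} Here the head separates the data. Let $\xi_0$ have $v_j$-component $c_j/\sqrt h$ and no backbone component. By \eqref{eq:osc}, $|\theta-\theta_0|_i\le5\varrho_0\sqrt h$. Using $h_{\min}\ge200\eta h$,
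\[
\sqrt h\,\xi_0^\top\nabla m_i(\theta)=\sum_jc_jy_i\phi(p_{ij})\ge h_{\min}\kappa-5\varrho_0h\ge195\varrho_0h .
\]

\textbf{Proof of (c) for $k\ge1$.} Here the backbone separates the data. Let $u=z_1/\|z_1\|$, so that $z_i^\top u\ge\mu$, and let $\mathsf s_j=\operatorname{sign}v_j^\circ(t_k)$. Let $\xi_k$ have $w_j$-component $\mathsf s_ju/\sqrt h$ and no head component. Define
\[
J_i=\{j\in F_{y_i}:|v_j^\circ(t_k)|\ge\varrho_k,\ p_{ij}^\circ(t_k)\ge\sqrt\mu\,\varrho_k\}.
\]
Each $j\in F_{y_i}$ lies in $J_i$ independently, with probability at least $2\,\Pb[\mathcal N(0,1)\ge2^{-1/2}]^2>1/10$. By Hoeffding's inequality, $|J_i|\ge h_{\min}/20\ge10\eta h$ except with probability $e^{-h_{\min}/200}\le e^{-\eta h}$.

By \eqref{eq:osc}, $|\theta-\theta_{t_k}^\circ|_i\le5\eta\varrho_k\sqrt h$. So at most $25\eta^2h/\mu\le\eta h$ members of $J_i$ have $p_{ij}\le0$ at $\theta$. Therefore
\[
\sum_j\mathsf s_jv_j\one[p_{ij}>0]\ge\sum_j|v_j^\circ(t_k)|\one[p_{ij}>0]-\sqrt h\,\|v-v^\circ(t_k)\|\ge(9-5)\eta\varrho_kh .
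\]
Finally, $\sqrt h\,\xi_k^\top\nabla m_i(\theta)$ equals $z_i^\top u$ times the left-hand side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fft}(i)]
Work on the event of Lemma~\ref{lem:path}. Let $\zeta=A_2\chi$, with $A_2$ chosen below, and take $\chi\le\min\{\eta/A_2,\,A_2^{-4},\,\varrho_0^2/2,\,1/4\}$. We prove that
\begin{equation}\label{eq:boot}
\|\Delta_s\|\le\zeta\varrho_l\sqrt h\qquad\text{for all }l\text{ and all }s\in I_l\cap[0,T].
\end{equation}
Suppose \eqref{eq:boot} holds up to a time $t\in I_k\cap[0,T]$. We show that then $\|\Delta_t\|^2\le\frac12\zeta^2\varrho_k^2h$. Since $\Delta$ is continuous, $\Delta_0=0$ and the scales are non-decreasing, this proves \eqref{eq:boot}.

\textbf{1. The clock advances little in each window.} Let $\tau^{(l)}$ be the increase of $\tau$ over $I_l\cap[0,t]$. As $\zeta\le\eta$, part (c) gives $\xi_l^\top\dot\Delta\ge\mu\eta\varrho_l\sqrt h\,\dot\tau$ on this interval. By \eqref{eq:boot}, $\xi_l^\top\Delta$ changes by at most $2\zeta\varrho_l\sqrt h$ there. Hence
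\begin{equation}\label{eq:clock}
\tau^{(l)}\le2\zeta/(\mu\eta).
\end{equation}

\textbf{2. A small clock keeps $\Delta$ small.} On $I_l$ apply \eqref{eq:level} with $M_l=\chi h\varrho_l^2=\iota_T\varrho_l^2/\chi$. Lemma~\ref{lem:lin} and part (b) give
\[
\frac12\frac d{ds}\|\Delta_s\|^2=\sum_i\lambda_i\Delta_s^\top\nabla m_i(\theta_s)\le h\varrho_l^2\big((1+A_1)\chi+2\Lambda\zeta^2\big)\dot\tau+ne^{-M_l}.
\]
For $s\in I_l$ we have $\varrho_l^2\ge\varrho_0^2/2+\sigma^2s/4$, and so $M_l\ge\iota_T+\sigma^2s$. The last term therefore integrates to at most $ne^{-\iota_T}\min\{T,\sigma^{-2}\}\le1$. Summing over windows with \eqref{eq:windows} and \eqref{eq:clock},
\[
\|\Delta_t\|^2\le A\zeta h\varrho_k^2(\chi+\Lambda\zeta^2)+2,
\]
where $A$ does not depend on $A_2$. Since $\zeta^2h=A_2^2\iota_T$ and $\Lambda\zeta=A_2\sqrt\chi$,
\[
\frac{\|\Delta_t\|^2}{\zeta^2\varrho_k^2h}\le A_3\Big(\frac1{A_2}+A_2\sqrt\chi\Big)\le\frac{2A_3}{A_2},
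\]
with $A_3$ independent of $A_2$. The choice $A_2=4A_3$ proves \eqref{eq:boot}.

\textbf{3. Loss and error.} Summing \eqref{eq:clock} over all windows gives $\tau(T)\le Ak_T\chi$. For $C=\infty$ this is the loss bound. For $C<\infty$, the definition of $\lambda_i$ gives
\[
\one[m_i\le0]\le\lambda_i\big(1+\|\nabla m_i\|/C\big).
\]
On $I_l$ we have $\|\nabla m_i\|\le A\varrho_l\sqrt h$, by (a) and \eqref{eq:boot}. Also $\sum_l\varrho_l\le A(1+\sigma\sqrt T)$. So
\[
nT\,\overline{\rm err}_T\le A\chi\Big(k_T+\frac{\sqrt h\,(1+\sigma\sqrt T)}C\Big).
\]
Divide by $nT$ and use $\sigma/(C\sqrt T)=r^{-1/2}$.
\end{proof}

\subsection{DP-FFT lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:fft}(ii)]
Relabel so that $\|x_1\|=1$. Put $s_t^2=1+\beta+\omega^2+2\sigma^2t$ and $Y_t=\|\Delta_t\|/s_t$. For $t\ge t_\sigma$ we have $s_t^2\le3\sigma^2t$.

\textbf{1. The noise alone often misclassifies $x_1$.} For $t\ge t_\sigma$, let $E_t$ be the event
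\[
m_1(\theta_t^\circ)\le-s_t^2\sqrt h/15\qquad\text{and}\qquad|\theta_t^\circ|_1\le100s_t\sqrt h .
\]
Each $p_{1j}^\circ(t)$ has standard deviation $\sigma\sqrt{2t}\ge\omega$ and mean at least $-\omega$. So it exceeds $\sigma\sqrt{2t}$ with probability at least $\Pb[\mathcal N(0,1)\ge2]>0.02$. Hence, with probability at least $0.01$, this happens for at least $0.01h$ indices $j$. Given such a backbone, $m_1(\theta_t^\circ)$ is a centered Gaussian with standard deviation at least $0.2\sigma^2t\sqrt h\ge s_t^2\sqrt h/15$. Also $\E|\theta_t^\circ|_1^2\le2hs_t^2$. Thus $\Pb[E_t]\ge0.01\cdot0.15-2\cdot10^{-4}\ge10^{-3}$.

The variable $V=\int_{t_\sigma}^T\one_{E_t}\,dt/t$ is at most $\log(T/t_\sigma)$, and its mean is at least $10^{-3}\log(T/t_\sigma)$. So
\begin{equation}\label{eq:V}
\Pb\big[V\ge5\cdot10^{-4}\log(T/t_\sigma)\big]\ge5\cdot10^{-4}.
\end{equation}

\textbf{2. On $E_t$, either the loss or $Y_t$ is large.} On $E_t$,
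\[
|m_1(\theta_t)-m_1(\theta_t^\circ)|\le|\theta_t^\circ|_1\|\Delta_t\|+\|\Delta_t\|^2\le s_t^2Y_t(100\sqrt h+Y_t).
\]
If $Y_t\le1/2000$, this is less than $s_t^2\sqrt h/15$, so $m_1(\theta_t)<0$ and $\cL(\theta_t)\ge1$. Hence
\begin{equation}\label{eq:either}
\one_{E_t}\le\cL(\theta_t)+2001\frac{Y_t}{1+Y_t}.
\end{equation}

\textbf{3. Keeping $Y_t$ large costs loss.} Apply Lemma~\ref{lem:gauss} for each $i$ on the intervals $[0,2^k/\sigma^2]$, $0\le k\le\lceil\log_2(e+\sigma^2T)\rceil$, and apply Markov's inequality to $\|v(0)\|^2$. With probability at least $1-10^{-4}$, this gives $|\theta_t^\circ|_i\le Xs_t$ for all $i$ and $t\le T$, where $X\ge1$ is a universal multiple of $\sqrt{h+\log(nk_T)}$.

On this event $\|\dot\Delta_t\|\le\cL(\theta_t)s_t(X+Y_t)$. Since $\dot s_t/s_t=\sigma^2/s_t^2$, for almost every $t$,
\[
\frac d{dt}\log(1+Y_t)\le X\cL(\theta_t)-\frac{\sigma^2}{s_t^2}\,\frac{Y_t}{1+Y_t}.
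\]
Integrating from $Y_0=0$ gives $\int_{t_\sigma}^T\frac{Y_t}{1+Y_t}\frac{dt}t\le3X\tau(T)$. As $t_\sigma\ge1$, \eqref{eq:either} now yields $V\le(1+6003X)\tau(T)$. Together with \eqref{eq:V}, this proves the claim with probability at least $4\cdot10^{-4}$.
\end{proof}

\section{Appendix: Privacy budget allocation}\label{app:budget}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Recall that $CT_1=q\varsigma\sqrt r$.

(i) The condition on $C$ makes the second term the maximum in \eqref{eq:T1}. So \eqref{eq:T1} reads $q\varsigma\sqrt r\ge3B\omega\sqrt h/(\kappa n_{\min})$. Since $\varsigma^2\le\beta$, we have $3B\le3(\sqrt2+2)\sqrt{\beta\iota/\mu}\le11\sqrt{\beta\iota/\mu}$, and the claim follows.

(ii) During DP-LP, an example of class $c$ has $\|\nabla_vm_i\|\ge\kappa\sqrt{h_c}$, so $\lambda_i\le C/(\kappa\sqrt{h_c})$. For $j\in F_c$ it follows that
\[
a_j(T_1)-a_j^\circ(T_1)\le\omega\tau_c(T_1)\le\frac{\omega n_cCT_1}{\kappa\sqrt{h_c}}\le\sqrt{\beta\log h_c}.
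\]
The $a_j^\circ(T_1)$ are independent centered Gaussians of variance at least $\beta$. So the probability that $a_j(T_1)\ge0$ for all $j\in F_c$ is at most $(1-\Pb[\mathcal N(0,1)>\sqrt{\log h_c}])^{h_c}$, which gives the stated bound. Since $W(T_1)=W(0)$, the proof of Theorem~\ref{thm:distort}(i) applies from time $T_1$ to any $j$ with $a_j(T_1)<0$.
\end{proof}

\end{document}
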